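# EigenGame Without Dice

Claude

*Autonomous unpublished manuscript*

## μ-EigenGame converges whenever the running covariance does

**Abstract.** μ-EigenGame computes principal components by letting $k$ players update in parallel on minibatches. Its convergence theorem is asymptotic. It assumes i.i.d. minibatches, square-summable steps, a positive definite covariance and positive eigengaps. We remove all four assumptions and add rates. On every data stream whose step-weighted running covariance converges to a matrix of rank at least $k$, the unmodified algorithm converges from almost every initialization. A finite-time version bounds its error by the error of that running covariance. For non-degenerate sub-Gaussian i.i.d. data and nonincreasing steps, the algorithm converges if and only if $\sum_t\eta_t=\infty$ and $\eta_t\log t\to0$. On a finite dataset read in epochs, in any order, its error is $O(1/t)$. On $T$ bounded i.i.d. minibatches, its averaged iterate agrees with offline PCA up to $\tilde O(T^{-2/3})$.

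## 1 Introduction

Principal component analysis (PCA) is often applied to data whose covariance matrix is too large to store. Streaming methods keep only $k$ vectors and update them on minibatches. In practice these minibatches are rarely independent: datasets are read in epochs, time series are correlated, and devices hold different shards.

Gemp et al. (2021) recast PCA as a game with one player per eigenvector. Gemp et al. (2022) then introduced μ-EigenGame, whose unbiased updates can be spread over many devices. Their Theorem 1 asserts almost sure convergence for i.i.d. minibatches, square-summable steps, and a positive definite covariance with positive top-$k$ eigengaps. They leave finite-sample rates open.

The obstacle is that each player responds to parents who never stop moving. We must show that this motion cannot hold the player at a wrong eigenvector. We must also show that small errors are not multiplied at each level of the hierarchy.

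We settle both points for one data sequence at a time, using only the randomness of the initialization. The data enter through a single quantity, a running average of the minibatch covariances.

**Our contributions**:

- **Convergence on every stream** whose running covariance converges, with repeated eigenvalues and singular covariances allowed (Theorem 1).
- **A finite-time bound** for the parallel algorithm (Theorem 2). Its prefactor is polynomial. Its burn-in is exponential in $k$ if all players start together, and polynomial if they start one after another.
- **The exact step-size condition** for i.i.d. data (Theorem 3).
- **The rates of offline PCA.** The last iterate inherits the rate of the sample covariance (Theorem 4). The averaged iterate matches the sample eigenvectors to first order (Theorem 5).
- **Convergence without synchronization**, under unbounded delays (Corollary 1).

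## 2 Preliminaries and related work

Let $d\ge2$, and let $C\in\mathbb R^{d\times d}$ be symmetric positive semidefinite (PSD) with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $\lambda_k>0$. We rescale the data and the steps so that $\lambda_1\le1$. A *stream* is a sequence of real $d\times d$ matrices $C_t$ with steps $\eta_t>0$, for $t\ge0$. Usually $C_t=\frac1{n'}X_t^\top X_t$ for a minibatch $X_t$ of size $n'$.

Finite-sample theory for streaming PCA mostly concerns Oja's algorithm, which orthogonalizes all vectors jointly. Sharp bounds are known for independent data (Allen-Zhu and Li, 2017; Huang et al., 2021; Gu et al., 2026), and for Markov data when $k=1$ (Kumar and Sarkar, 2023). Buzaglo et al. (2026) bound its regret on arbitrary sequences using a random step size. Tripuraneni et al. (2018) show that averaging is statistically efficient locally. Pham et al. (2026) analyze averaged Oja subspaces from a random start and obtain the optimal leading term up to constant and confidence factors. These results do not cover μ-EigenGame, whose iterates are not normalized products of data matrices.

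Among model-parallel methods, Liao et al. (2025) prove rates for a different rule, parallel deflation, assuming a contractive top-eigenvector subroutine. Chapman et al. (2022, Appendix B.3.2) point out that the published convergence argument for stochastic EigenGame does not handle inexact, varying parents.

We borrow several ideas from stochastic approximation. Weighted averages of the noise are a known criterion for convergence to a stable zero (Wang et al., 1997). Lemma 1 is an instance of the perturbed test function method (Kushner and Yin, 2003). Steps of size $o(1/\log t)$ are known to suffice for tracking the mean flow (Benaïm, 1999). Qiu et al. (2026) prove pathwise avoidance of unstable zeros from almost every start, including under reshuffling; see also Muşat and Boumal (2026). Our escape lemma uses the classical cone argument of stable manifold theory. It adds an explicit escape time and lets the parents drift along a continuum of equilibria.

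**Notation**: We use the operator norm for $d\times d$ matrices and the Frobenius norm for tuples of vectors. The *clock* is $\tau_t=\sum_{r<t}\eta_r$. The *gap* $g$ is the largest number such that, for each $i\le k$, every element of $\{0,\lambda_1,\dots,\lambda_d\}$ smaller than $\lambda_i$ is at most $\lambda_i-g$. Thus $0<g\le\lambda_k$, even when eigenvalues repeat. Let
$$\mathcal N_i=\{(v_1,\dots,v_i)\text{ orthonormal}: Cv_j=\lambda_jv_j\text{ for all }j\}.$$
For a tuple $Y$ of $i$ unit vectors, $\operatorname{err}(Y)$ is its distance to $\mathcal N_i$. The spectrum is *simple* if $\lambda_1,\dots,\lambda_k$ are simple eigenvalues. The letter $c$ denotes absolute constants.

**μ-EigenGame.** For $Y=(y_1,y_2,\dots)$ and a matrix $B$, put
$$S_i(Y)=I-\sum_{j<i}y_jy_j^\top,\qquad F_i(Y;B)=(I-y_iy_i^\top)S_i(Y)By_i .$$
Player $i$ has utility $y_i^\top S_i(Y)Cy_i$, and $\mathcal N_k$ is the set of Nash equilibria. Algorithm 1 of Gemp et al. (2022) updates all columns of $\hat V_t$ in parallel:
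$$\hat v_{i,t+1}=\frac{\hat v_{i,t}+\eta_tF_i(\hat V_t;C_t)}{\|\hat v_{i,t}+\eta_tF_i(\hat V_t;C_t)\|}.\tag{1}$$
A *random start* draws the $\hat v_{i,0}$ uniformly from the sphere, independently of each other and of the stream.

## 3 An analysis without random data

We first identify a trap that sampling noise cannot remove. We then introduce the running covariance and use it to cancel the noise along a fixed stream.

### 3.1 A trap that survives noise

If $\hat v_2=\hat v_1$, then $F_2=F_1$ for every minibatch, so the two players coincide forever. Such a start can satisfy $\langle\hat v_i,v_i\rangle\neq0$ for all $i$, which is the condition used in the original proof. That condition is therefore insufficient, and no theorem can cover every initialization.

### 3.2 The running covariance

Starting from any matrix, define
$$\bar C_{t+1}=(1-\eta_t)\bar C_t+\eta_tC_t,\qquad E_t=\bar C_t-C .$$
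The algorithm never forms these matrices. They satisfy
$$\eta_t(C_t-C)=E_{t+1}-E_t+\eta_tE_t.\tag{2}$$
Define the *discrepancy* and the *mass* of step $t$ by
$$\varepsilon_t=\eta_t+\|E_t\|+\|E_{t+1}\|,\qquad m_t=\eta_t(1+\|C_t\|).$$
If $\eta_t\le1$, then (2) gives $\eta_t\|C_t\|\le\varepsilon_t$, so $m_t\le2\varepsilon_t$. The stream has *mass bound* $M\ge1$ if
$$\sum_{r=s}^{t-1}m_r\le M(1+\tau_t-\tau_s)\quad\text{for all }s\le t.\tag{3}$$
For bounded streams we may take $M=1+\sup_t\|C_t\|$.

Set $\kappa=2kM/g\ge2$. We write $O_\kappa(a)$ for a quantity of norm at most $\kappa^ca$. For the rest of this section, assume (3) and $\varepsilon_t\le1$.

### 3.3 Cancelling the noise

A sequence $Y_t$ of tuples of at most $k$ unit vectors *follows the game* if
$$Y_{t+1}=Y_t+\eta_tF(Y_t;C_t)+O_\kappa(\varepsilon_tm_t).$$
The iterates (1) follow the game. Indeed, $F_i\perp\hat v_i$, so normalization moves a vector by at most $\frac12\eta_t^2\|F_i\|^2\le k^2\varepsilon_tm_t$.

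For a smooth function $f$, let $\dot f(Y)=df(Y)[F(Y;C)]$ be its derivative along the noiseless flow. Bounds on functions below are understood on the product of unit balls.

**Lemma 1 (Noise cancellation).** *Let $Y_t$ follow the game.*

*(i) If $\varphi(Y;B)$ is linear in $B$, and is bounded and Lipschitz in $Y$ with constants $O_\kappa(\|B\|)$, then*
$$\eta_t\varphi(Y_t;C_t)=\eta_t\varphi(Y_t;C)+\varphi(Y_{t+1};E_{t+1})-\varphi(Y_t;E_t)+O_\kappa(\varepsilon_tm_t).$$

*(ii) Let $f$ be vector-valued with first and second derivatives $O_\kappa(1)$. Then $\tilde f_t=f(Y_t)-df(Y_t)[F(Y_t;E_t)]$ satisfies*
$$\tilde f_t=f(Y_t)+O_\kappa(\varepsilon_t),\qquad \tilde f_{t+1}=\tilde f_t+\eta_t\dot f(Y_t)+O_\kappa(\varepsilon_tm_t).$$

*Proof.* For (i), apply $\varphi(Y_t;\cdot)$ to (2). The term $\eta_t\varphi(Y_t;E_t)$ is $O_\kappa(\varepsilon_tm_t)$. So is $\varphi(Y_{t+1};E_{t+1})-\varphi(Y_t;E_{t+1})$, because $Y_{t+1}-Y_t=O_\kappa(m_t)$.

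For (ii), Taylor's theorem and $m_t\le2\varepsilon_t$ give
$$f(Y_{t+1})=f(Y_t)+\eta_t\,df(Y_t)[F(Y_t;C_t)]+O_\kappa(\varepsilon_tm_t).$$
Now use (i) with $\varphi=df[F]$. ∎

**Lemma 2 (Forgetting).** *Suppose $z_{r+1}\le(1-g\eta_r/2)z_r+\beta_rm_r$ for $s\le r<t$, with $\beta_r\ge0$. Then*
$$z_t\le e^{-g(\tau_t-\tau_s)/2}\max(z_s,0)+O_\kappa\Big(\max_{s\le r<t}\beta_re^{-g(\tau_t-\tau_r)/4}\Big).$$

*Proof.* After unrolling the recursion, it suffices to show that $\sum_rm_re^{-g(\tau_t-\tau_{r+1})/4}=O_\kappa(1)$. The indices with $n\le\tau_t-\tau_{r+1}<n+1$ span clock time at most $2$, so their mass is at most $3M$. The sum is therefore at most $3M/(1-e^{-g/4})\le24M/g$. ∎

## 4 SVD as the limit of the game on any stream

We state two results for a fixed stream and then specialize them. The longer proofs are in the appendices.

### 4.1 Convergence to SVD

**Theorem 1 (Global convergence on every stream).** *Suppose that $\eta_t\to0$, $\tau_t\to\infty$ and $\bar C_t\to C$. Suppose also that the $C_t$ are PSD, or that (3) holds for some $M$. Then, for Lebesgue-almost every initialization, the iterates (1) satisfy $\operatorname{err}(\hat V_t)\to0$. If the spectrum is simple, each $\hat v_{i,t}$ converges to $v_i$ or to $-v_i$.*

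By Fubini's theorem, this covers any random stream that is independent of the initialization and meets the hypotheses almost surely. Theorem 1 follows from a quantitative statement.

**Theorem 2 (Finite-time convergence).** *There is an absolute constant $c$ with the following property. Suppose that $\tau_t\to\infty$, that (3) holds, and that $\sup_t\varepsilon_t\le\kappa^{-c}$. Let $\delta\in(0,\frac12)$ and $L=\log(d\kappa/\delta)$. With probability at least $1-\delta$ over a random start, every $t$ with $\tau_t\ge\Theta$ satisfies*
$$\operatorname{err}(\hat V_t)\le\kappa^c\Big(e^{-g(\tau_t-\Theta)/2}+\max_{r\le t}\varepsilon_re^{-g(\tau_t-\tau_r)/4}\Big).\tag{4}$$
*Here the burn-in is*

*(a) $\Theta=(ck/g)^kL$ for the unmodified algorithm;*

*(b) $\Theta=ckL/g$ if player $i$ skips the updates with $\tau_t<c(i-1)L/g$.*

In case (b) no player is ever frozen after it starts, so all players run in parallel after the burn-in. Both theorems are proved in Appendices A–C.

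### 4.2 Which step sizes work

**Theorem 3 (Step-size threshold).** *Let the $C_t$ be i.i.d. and PSD with mean $C$, and use a random start.*

*(a) If $\mathbb E\|C_t\|^2<\infty$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\operatorname{err}(\hat V_t)\to0$ almost surely.*

*(b) Suppose that $\|C_t\|$ has a finite exponential moment and that $\eta_t$ is nonincreasing. Then $\operatorname{err}(\hat V_t)\to0$ almost surely if*
$$\sum_t\eta_t=\infty\quad\text{and}\quad\eta_t\log t\to0.\tag{5}$$
*If $\lambda_1>\lambda_2$ and $v_1$ is not almost surely an eigenvector of $C_t$, then (5) is also necessary.*

Part (a) contains the theorem of Gemp et al. (2022). Part (b) covers sub-Gaussian data and allows steps as large as $1/\log^2t$. The proof is in Appendix D.

### 4.3 Playing matches offline PCA

Let $\Sigma_t=\sum_{r<t}(C_r-C)$, so that $\Sigma_t/t$ is the error of the sample covariance. Put $\Sigma_t^*=1+\max_{r\le t+1}\|\Sigma_r\|$.

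**Theorem 4 (Last iterate).** *Let the $C_t$ be PSD with $\Sigma_t/t\to0$, and let $\eta_t=a/(t+1)$ with $a>0$. For almost every initialization, $\operatorname{err}(\hat V_t)\to0$. If $a\ge4/g$, then moreover $\operatorname{err}(\hat V_t)=O(\Sigma_t^*/t)$, with a constant that does not depend on $t$.*

Three consequences are immediate.

- By the ergodic theorem, the algorithm converges on every stationary ergodic stream whose covariance exists.
- For i.i.d. data with finite fourth moments, the law of the iterated logarithm gives error $O(\sqrt{\log\log t/t})$ almost surely.
- If a finite dataset is read in epochs of equal-sized minibatches, in any order fixed in advance, then $\Sigma_t$ is bounded. The error is then $O(1/t)$.

Averaging the iterates, as in Polyak and Juditsky (1992), also recovers the constant of offline PCA.

**Theorem 5 (Finite-sample efficiency).** *Let the spectrum be simple. Let the $C_t$ be i.i.d. and PSD with mean $C$ and $\|C_t\|\le M-1$. Run $T$ steps of size $\eta$ from a random start, with $\Theta$ as in either case of Theorem 2. Put $\ell=\log(dT/\delta)$. There is an absolute constant $c'$ such that, if*
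$$\eta\ell\le\kappa^{-c'}\quad\text{and}\quad\eta^{-1}\big(\Theta+g^{-1}\log(1/\eta)\big)\le T_0<T,$$
*then with probability at least $1-4\delta$,*
$$\max_{T_0\le t\le T}\operatorname{err}(\hat V_t)\le\kappa^{c'}\sqrt{\eta\ell},\qquad
\Big\|\frac1N\sum_{t=T_0}^{T-1}\hat V_t-V^{\rm pca}\Big\|\le\kappa^{c'}\ell\Big(\eta+\frac1{N\sqrt\eta}\Big).$$
*Here $N=T-T_0$, and $V^{\rm pca}$ holds the suitably signed top-$k$ eigenvectors of $\hat C=\frac1N\sum_{t=T_0}^{T-1}C_t$.*

Take $\eta=T^{-2/3}$, $T_0=\lceil T^{3/4}\rceil$ and $\delta=1/T$, which requires no knowledge of $g$. For large $T$, the distance to offline PCA is $O_\kappa(\ell T^{-2/3})=o(T^{-1/2})$. After aligning signs, the averaged iterate therefore has the same $\sqrt T$-scale limit law as offline PCA. Theorems 4 and 5 are proved in Appendix E.

### 4.4 Model parallelism without synchronization

**Corollary 1 (Asynchronous play).** *Let the spectrum be simple. Give each player its own PSD stream and steps, satisfying the hypotheses of Theorem 1 with the same $C$. In its $t$-th update, let player $i$ use iterate number $n_{ij}(t)$ of parent $j$, where the schedule is fixed in advance and $n_{ij}(t)\to\infty$. For almost every initialization, each $\hat v_i$ converges to $v_i$ or to $-v_i$.*

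*Proof.* We use induction on $i$ and Fubini's theorem. Fix initial vectors for which the parents converge. The deflation matrix $S_t$ used by player $i$ then tends to $S=I-\sum_{j<i}v_jv_j^\top$.

If $C_t$ is its stream, player $i$ runs the one-player algorithm on the matrices $S_tC_t$. These satisfy a mass bound, because the $C_t$ do (Appendix C). By Lemma 2, the running average of $(S_t-S)C_t$ tends to zero. Hence the running average of $S_tC_t$ tends to $SC$. This matrix is symmetric and PSD, with simple top eigenvector $v_i$. Apply Theorem 1 with $k=1$. ∎

## 5 Discussion

### 5.1 The running covariance is needed

The hypothesis of Theorem 1 is necessary for the entries that determine the eigenvectors. Suppose the stream is bounded, $\eta_t\to0$, $\tau_t\to\infty$, and $\hat V_t\to V\in\mathcal N_k$. Then $\hat V_{t+1}-\hat V_t=\eta_tF(V;C_t)+o(\eta_t)$. It follows that $Z_t=\hat V_t-V-F(V;\bar C_t)$ obeys $Z_{t+1}=(1-\eta_t)Z_t+o(\eta_t)$. Hence $Z_t\to0$, which means
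$$\Big(I-\sum_{j\le i}v_jv_j^\top\Big)\bar C_tv_i\to0\quad\text{for all }i\le k.$$

### 5.2 The cost of the hierarchy

Near equilibrium, the hierarchy costs only a polynomial factor. To first order, a parent's error affects its inner products with its children and travels no further (Appendix A).

The exponential in Theorem 2(a) comes from the global phase. There we allow unsettled parents to distort a child's initial distribution in the worst possible way. We do not know whether a simultaneous start has polynomial burn-in under the same hypotheses.

We have not optimized the exponent $c$. For i.i.d. data, the known burn-in bounds for Oja's algorithm are better than ours.

## 6 Conclusion

μ-EigenGame finds the top eigenvectors from almost every start whenever the running covariance converges, and it inherits that matrix's rate. This single fact yields finite-sample bounds, the exact step-size condition, agreement with offline PCA, and convergence under shuffling, dependence and delay.

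## A Error propagation near equilibrium

Appendices A and B work under the hypotheses of Theorem 2. We use three thresholds,
$$\rho=\kappa^{-c_1},\qquad\zeta=\kappa^{-c_2},\qquad\varepsilon=\kappa^{-c_3}\ge\sup_t\varepsilon_t.$$
The absolute constants $c_1<c_2<c_3$ are chosen large, in this order. The exponents hidden in $O_\kappa$ do not depend on them. Write $\varepsilon_t^*=\max_{r\le t}\varepsilon_re^{-g(\tau_t-\tau_r)/4}$.

**Lemma 3 (Local convergence).** *If $Y_t$ follows the game and $\operatorname{err}(Y_s)\le\rho$, then for all $t\ge s$,*
$$\operatorname{err}(Y_t)=O_\kappa\big(e^{-g(\tau_t-\tau_s)/2}+\varepsilon_t^*\big).$$

*Proof.* The proof has three steps. Let $i$ be the number of vectors in $Y$.

**1. Coordinates for the error.** Let $P_j^-$, $P_j$ and $P_j^+$ be the spectral projectors of $C$ for eigenvalues below, equal to and above $\lambda_j$. Put
$$p_j=P_j^-y_j,\qquad G_{lj}=\langle y_l,y_j\rangle\ \ (l<j),\qquad z=\|p\|+\|G\|.$$
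Both $p$ and $G$ vanish on $\mathcal N_i$, so $z=O_\kappa(\operatorname{err}(Y))$.

We claim that also $\operatorname{err}(Y)=O_\kappa(z)$. Since $\operatorname{err}(Y)\le2\sqrt k$, we may assume $z\le1/(100k)$. Fix $j$, and let $n<j$ be the rank of $P_j^+$. If $n\ge1$, the matrix $Z=P_j^+[y_1,\dots,y_n]$ is within $\|p\|$ of $[y_1,\dots,y_n]$. Its singular values are therefore at least $\frac12$, and its columns span the range of $P_j^+$. Hence $\|P_j^+y_j\|\le2\|Z^\top y_j\|\le2z$. For every $n$ we conclude that $\|y_j-P_jy_j\|\le3z$.

The matrix $Y'=[P_1y_1,\dots,P_iy_i]$ has a Gram matrix $\Gamma$ with $\|\Gamma-I\|\le10\sqrt k\,z$. This Gram matrix is block diagonal across distinct eigenvalues. So $Y'\Gamma^{-1/2}$ lies in $\mathcal N_i$ and is within $O_\kappa(z)$ of $Y$. This proves the claim.

**2. Linearization.** Let $V\in\mathcal N_i$ be nearest to $Y$, and put $h=Y-V$. Expanding the definition of $F$ gives $F(Y;C)=Jh+O_\kappa(\|h\|^2)$, where
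$$(Jh)_j=(C-\lambda_jI)h_j-\sum_{l<j}\big(\lambda_l\langle v_l,h_j\rangle+\lambda_j\langle h_l,v_j\rangle\big)v_l-2\lambda_j\langle v_j,h_j\rangle v_j.\tag{6}$$
We have $P_j^-v_l=0$ for $l\le j$. We also have $\langle h_l,v_j\rangle=\langle p_l,v_j\rangle$ whenever $\lambda_l>\lambda_j$. Therefore
$$\dot p_j=(C-\lambda_jI)p_j+O_\kappa(\|h\|^2),$$
$$\dot G_{lj}=-\lambda_jG_{lj}-(\lambda_l-\lambda_j)\langle p_l,v_j\rangle+O_\kappa(\|h\|^2).$$
By Bessel's inequality, the middle terms of the second line have joint norm at most $\|p\|$. Thus $p$ contracts by itself and drives $G$, however many players there are.

**3. Contraction.** Apply Lemma 1(ii) to $p$ and $G$. The corrected vector $\tilde p_j$ lies in the range of $P_j^-$, where $C-\lambda_jI$ has spectrum in $[-1,-g]$. Also $g\le\lambda_j\le1$. Up to errors $O_\kappa(\eta_t\operatorname{err}(Y_t)^2+\varepsilon_tm_t)$, we obtain
$$\|\tilde p_{t+1}\|\le(1-g\eta_t)\|\tilde p_t\|,\qquad\|\tilde G_{t+1}\|\le(1-g\eta_t)\|\tilde G_t\|+\eta_t\|\tilde p_t\|.$$
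Let $z_t=\|\tilde G_t\|+\frac4g\|\tilde p_t\|$. By Step 1, $\operatorname{err}(Y_t)=O_\kappa(z_t+\varepsilon_t)$, so
$$z_{t+1}\le(1-\tfrac34g\eta_t)z_t+O_\kappa(\eta_tz_t^2+\varepsilon_tm_t).$$
Choose $z^*=\kappa^{-c}$ so that the quadratic term is at most $g\eta_tz_t/4$ when $z_t\le z^*$. If $z_r\le z^*$ for $s\le r<t$, then Lemma 2 gives
$$z_t\le e^{-g(\tau_t-\tau_s)/2}z_s+O_\kappa(\varepsilon_t^*).$$
Since $z_s=O_\kappa(\rho+\varepsilon)$, the right side is at most $z^*$ for small $\rho$ and $\varepsilon$. By induction the bound holds for all $t\ge s$. ∎

## B Escaping the wrong eigenvectors

Say that the first $i$ players are *settled at $s$* if $\operatorname{err}(\hat v_{1,t},\dots,\hat v_{i,t})\le\zeta$ for all $t\ge s$. The empty set of players is settled at $0$.

**Lemma 4 (Escape time).** *Let player $i$ start at step $t_i$, no earlier than its parents, from an independent uniform vector. Condition on the parents' initial vectors, and suppose that the parents are settled at $s\ge t_i$. Put $\sigma=\tau_s-\tau_{t_i}$. There is an index $s'$, not depending on the initial vectors, with*
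$$\tau_{s'}\le\tau_s+c(k\sigma+L)/g,$$
*such that the first $i$ players are settled at $s'$ with probability at least $1-\delta/k$.*

*Proof.* The parents do not depend on player $i$, so their whole trajectory is now fixed. The proof has five steps.

**1. An almost linear lift.** Put $B_t=\eta_tS_i(\hat V_t)C_t$ and $b_t=\|B_t\|$. Then $b_t\le k\varepsilon$ and $b_t^2\le k^2\varepsilon_tm_t$. Define $\Psi_t(0)=0$ and
$$\Psi_t(u)=u+\frac{B_tu}{1-\nu_t(u)},\qquad\nu_t(u)=\frac{u^\top B_tu}{\|u\|^2}.$$
The map $\Psi_t$ is homogeneous, and the numerator of (1) equals $(1-\nu_t(\hat v_i))\Psi_t(\hat v_i)$. So player $i$ is the direction of an orbit $u_{t+1}=\Psi_t(u_t)$, started at $u_{t_i}=\xi\sim N(0,I)$.

Write $\Psi_t(u)=u+B_tu+\psi_t(u)$, where $\psi_t(u)=\frac{\nu_t(u)}{1-\nu_t(u)}B_tu$. For $n=0,1,2$, the $n$-th derivative of $\nu_t$ is at most $cb_t/\|u\|^n$. Hence
$$\|d\psi_t(u)\|\le cb_t^2,\qquad\|d^2\psi_t(u)\|\le cb_t^2/\|u\|.\tag{7}$$
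In particular, $\Psi_t-I$ is $\frac12$-Lipschitz. So $\Psi_t$ is a bijection of $\mathbb R^d$ and a diffeomorphism away from the origin.

Let $w_t$ be the difference of two distinct orbits, one of which may be zero. By (7),
$$\|w_{t+1}-w_t-B_tw_t\|\le cb_t^2\|w_t\|.$$
Consequently $Y_t=(\hat v_{1,t},\dots,\hat v_{i-1,t},w_t/\|w_t\|)$ follows the game. Moreover, $\log\|w_t\|$ has increments $\nu_t(w_t)+O_\kappa(\varepsilon_tm_t)$. Let $U(Y)=y_i^\top S_i(Y)Cy_i$ be the utility. Summing Lemma 1(i) and using (3) gives, for $t\ge t'\ge t_i$,
$$\log\frac{\|w_t\|}{\|w_{t'}\|}=\sum_{r=t'}^{t-1}\eta_rU(Y_r)+O_\kappa\big(\varepsilon(1+\tau_t-\tau_{t'})\big).\tag{8}$$
Since $|U|\le k$, the orbit map between any two times in $[t_i,s]$ is $\Lambda$-Lipschitz in both directions, where $\Lambda=e^{1+2k\sigma}$.

**2. Fast and slow directions.** Define the alignment $x(Y)=\|S_i(Y)P_iy_i\|^2$.

Suppose first that the parents lie in $\mathcal N_{i-1}$. Their noiseless update then vanishes, and $\Pi=S_iP_i$ is a nonzero orthogonal projector. The symmetric matrix $S_iC$ equals $\lambda_iI$ on the range of $\Pi$ and is at most $\lambda_i-g$ on its complement. Hence
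$$\dot x=2x(\lambda_i-U),\qquad\lambda_i-U\ge g(1-x)\ge0 .$$
At all times from $s$ on, these relations hold up to $O_\kappa(\zeta)$, by Lipschitz continuity. In particular, whenever $x\ge\frac14$,
$$\dot x\ge\tfrac12(\lambda_i-U)-O_\kappa(\zeta)\ge\tfrac g2(1-x)-O_\kappa(\zeta).\tag{9}$$

Suppose $x(Y_{t'})\ge\frac12$ for some $t'\ge s$. If $x\ge\frac14$ on $[t',t)$, then Lemmas 1(ii) and 2, applied to $1-\tilde x$, give
$$1-x(Y_t)\le\tfrac12e^{-g(\tau_t-\tau_{t'})/2}+O_\kappa(\zeta).\tag{10}$$
This implies $x(Y_t)\ge\frac14$. By induction, (9) and (10) hold for all $t\ge t'$.

Now take $t'=s$ and write $D=\tau_t-\tau_s$. The total increase of $\tilde x$ is at most $\frac12+O_\kappa(\zeta)$. Summing the first inequality of (9) therefore gives
$$\sum_{r=s}^{t-1}\eta_r\big(\lambda_i-U(Y_r)\big)\le1+O_\kappa(\zeta(1+D)).$$
Together with (8), this shows
$$x(Y_s)\ge\tfrac12\quad\Longrightarrow\quad\|w_t\|\ge e^{(\lambda_i-g/8)D-2}\|w_s\|.\tag{11}$$
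If instead $x<\frac12$, then $U\le\lambda_i-g/2+O_\kappa(\zeta)$. So (8) also shows
$$x(Y_r)<\tfrac12\text{ for all }r\in[s,t]\quad\Longrightarrow\quad\|w_t\|\le e^{(\lambda_i-3g/8)D+1}\|w_s\|.\tag{12}$$

**3. The slow set is thin.** Call $u_s\ne0$ *slow* if its own orbit satisfies the hypothesis of (12). Let $\theta$ be a unit vector in the range of $\Pi$, computed for the point of $\mathcal N_{i-1}$ nearest to the parents at time $s$. The alignment of $\pm\theta$ at time $s$ is at least $\frac12$.

Take two slow points $u,u'$ of norm at most $R$ whose difference is parallel to $\theta$. Apply (11) to the difference and (12) to each point. The triangle inequality gives
$$\|u-u'\|\le2e^3Re^{-gD/4}.\tag{13}$$

**4. The player is unlikely to be slow.** Let $\pi$ be the density of $u_s$. By change of variables,
$$\log\pi(u_s)=\text{const}-\tfrac12\|\xi\|^2-\sum_{r=t_i}^{s-1}\log\det d\Psi_r(u_r).$$
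We differentiate with respect to $u_s$, using three facts.

- Each $u_r$ is a $\Lambda$-Lipschitz function of $u_s$, and $\|u_r\|\ge\|\xi\|/\Lambda$.
- By (7), the gradient of $\log\det d\Psi_r$ at $u$ has norm at most $c\,d\,b_r^2/\|u\|$.
- By (3), $\sum_rb_r^2\le k^2\varepsilon M(1+\sigma)\le\Lambda$.

Since $\mathbb E\|\xi\|^{-1}\le2$ for $d\ge2$, we obtain
$$\int\|\nabla\pi\|=\mathbb E\|\nabla\log\pi(u_s)\|\le\Lambda\,\mathbb E\|\xi\|+cd\Lambda^3\,\mathbb E\|\xi\|^{-1}\le cd\Lambda^3 .$$
On almost every line parallel to $\theta$, the function $\pi$ is smooth and integrable. Its supremum on that line is then at most the integral of $\|\nabla\pi\|$ along the line. Integrating (13) over all such lines gives
$$\Pr(u_s\text{ is slow},\ \|u_s\|\le R)\le cRd\Lambda^3e^{-gD/4}.$$
Take $R=2k\Lambda\sqrt d/\delta$. Markov's inequality gives $\Pr(\|u_s\|>R)\le\delta/(2k)$. Let $t$ be the first index with $D\ge c(k\sigma+L)/g$, for a large $c$. Then $u_s$ is slow with probability at most $\delta/k$.

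**5. Settling.** If $u_s$ is not slow, player $i$ has alignment at least $\frac12$ at some time in $[s,t]$. By (10), we have $1-x=O_\kappa(\zeta)$ once the clock exceeds $\tau_t+\frac2g\log\frac1\zeta$.

At that point $\hat v_i$ is within $O_\kappa(\sqrt\zeta)$ of a unit vector in the range of $\Pi$, for the currently nearest exact parents. Appending that vector to those parents gives a point of $\mathcal N_i$. So the first $i$ players have error $O_\kappa(\sqrt\zeta)\le\rho$.

By Lemma 3 and the choice of $\varepsilon$, their error stays below $\zeta$ after a further clock time $cg^{-1}\log\kappa$. Rounding each clock time to an index costs at most $1$. ∎

## C Global convergence

**Proof of Theorem 2.** Apply Lemma 4 for $i=1,\dots,k$ and take a union bound.

In case (a), every $t_i$ is $0$. The clock times $\Theta_i$ at which the first $i$ players settle obey
$$\Theta_0=0,\qquad\Theta_i\le\Theta_{i-1}+c(k\Theta_{i-1}+L)/g.$$
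After enlarging $c$, this gives $\Theta_k\le(ck/g)^kL$.

In case (b), take the spacing constant larger than the constant of Lemma 4 plus one. By induction, the parents of player $i$ are settled at $t_i$. Lemma 4 then applies with $\sigma=0$, and all players settle by clock time $ckL/g$.

In both cases $\zeta\le\rho$, so Lemma 3 gives (4). ∎

**Proof of Theorem 1.** We have $\varepsilon_t\to0$. Choose $t_0$ so that $\varepsilon_t\le1$ from $t_0$ on. If the $C_t$ are PSD, then for $t\ge s\ge t_0$,
$$\sum_{r=s}^{t-1}\eta_r\|C_r\|\le\sum_{r=s}^{t-1}\eta_r\operatorname{tr}C_r=\operatorname{tr}(E_t-E_s)+\sum_{r=s}^{t-1}\eta_r\operatorname{tr}\bar C_r\le2d(1+\tau_t-\tau_s).$$
So (3) holds from $t_0$ on with $M=3d$, and for the whole stream with some larger $M$.

Increase $t_0$ until Theorem 2(a) applies to the stream started at $t_0$. Its hypothesis does not involve $\delta$, so we may let $\delta\to0$. For almost every value of $\hat V_{t_0}$, the bound (4) then holds with some finite $\Theta$. Its right side tends to zero.

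It remains to pull this null set back through the first $t_0$ updates, whose steps may be large. Each update is a real-analytic self-map of the compact connected manifold $(\mathcal S^{d-1})^k$, because the denominators in (1) are at least $1$. Shrinking $\eta_t$ to zero is a homotopy to the identity, so the map has degree one and is onto. By Sard's theorem, its Jacobian determinant is not identically zero. By analyticity, that determinant vanishes only on a null set. Elsewhere the map is a local diffeomorphism, so preimages of null sets are null.

If the spectrum is simple, $\mathcal N_k$ is finite. Since $\hat V_{t+1}-\hat V_t\to0$, the iterates converge to one of its points. ∎

## D Step sizes for i.i.d. data

**Proof of Theorem 3.**

*Sufficiency.* By Theorem 1, it is enough to show $E_t\to0$ almost surely. Let $s_n$ be the first index with $\tau_{s_n}\ge n$. For $s_n\le t\le s_{n+1}$, put
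$$W_t=\sum_{r=s_n}^{t-1}\eta_r(C_r-C),\qquad\omega_n=\max_t\|W_t\|.$$
Within a block, $E_{t+1}-W_{t+1}=(1-\eta_t)(E_t-W_t)-\eta_tW_t$. For large $n$ this gives
$$\|E_t\|\le e^{-(\tau_t-\tau_{s_n})}\|E_{s_n}\|+2\omega_n .$$
Late blocks have clock length in $[\frac12,2]$. So it suffices to show $\omega_n\to0$.

In case (a), the martingale $\sum_r\eta_r(C_r-C)$ is bounded in $L^2$. It converges almost surely, so $\omega_n\to0$.

In case (b), there is a $K$ such that each entry $\chi$ of $C_t-C$ satisfies $\mathbb Ee^{\theta\chi}\le e^{K\theta^2}$ for small $|\theta|$. Apply Doob's inequality to each entry of $\pm W_t$, with exponential parameter $\theta/\eta_{s_n}$. For $\alpha>0$ this gives
$$\Pr(\omega_n>\alpha)\le2d^2\exp\Big(\frac{2K\theta^2-\theta\alpha/d}{\eta_{s_n}}\Big).$$
Fix a small $\theta>0$ that makes the numerator negative. Since $s_n\ge n/\eta_0$, condition (5) gives $\eta_{s_n}\log n\to0$. The probabilities are summable, and the Borel–Cantelli lemma applies.

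*Necessity of $\sum\eta_t=\infty$.* Otherwise $\sum\eta_t\|C_t\|<\infty$ almost surely. Fix such a stream, and choose $t_0$ so that the tail of this sum is at most $\frac12$. After $t_0$, player 1 moves a total distance of at most $\frac12$. Its first $t_0$ updates form a continuous surjection of the sphere (Appendix C). So a nonempty open set of starts lies at distance more than $1$ from $\pm v_1$ at time $t_0$. These starts do not converge to $\pm v_1$.

*Necessity of $\eta_t\log t\to0$.* We use the Erdős–Rényi argument on long runs. By non-degeneracy, there are a unit vector $w\perp v_1$ and constants $\beta,R>0$ and $p\in(0,1)$ with
$$\Pr\big(w^\top C_tv_1\ge\beta,\ \|C_t\|\le R\big)\ge p.$$
Call such a step *good*. Let $n_t=\lfloor\log t/(2\log(1/p))\rfloor$. For large $t$, the interval $[t/2,t]$ contains at least $t/(3n_t)$ disjoint blocks of length $n_t$. Each block is entirely good with probability at least $t^{-1/2}$. By Borel–Cantelli, almost surely every large $t$ has such a block.

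One update changes $q=\langle w,\hat v_1\rangle/\langle v_1,\hat v_1\rangle$ by
$$\eta_t\,\frac{\langle w,F_1\rangle-q\langle v_1,F_1\rangle}{\langle v_1,\hat v_1\rangle+\eta_t\langle v_1,F_1\rangle}.$$
At $\hat v_1=\pm v_1$ the fraction equals $w^\top C_tv_1$. Since $\eta_t\le\eta_0$, it is at least $\beta/2$ on good steps throughout a fixed neighborhood of $\pm v_1$.

If $\operatorname{err}(\hat V_t)\to0$, then $q\to0$. But the good block in $[t/2,t]$ raises $q$ by at least $\beta n_t\eta_t/2$. Hence $n_t\eta_t\to0$, that is, $\eta_t\log t\to0$. ∎

## E Rates

**Proof of Theorem 4.** For $t\ge1$, put $Z_t=E_t-a\Sigma_t/t$. From (2),
$$Z_{t+1}=(1-\eta_t)Z_t+\eta_t(1-a)\Sigma_t/t .$$
Hence $Z_t\to0$ and $E_t\to0$, so Theorem 1 applies.

Now let $a\ge4/g$. Multiplying by $t+1$ gives
$$(t+1)Z_{t+1}=\Big(1-\frac{a-1}t\Big)tZ_t+\frac{a-1}t(-a\Sigma_t).$$
This is a convex combination for $t\ge a$. It follows that $\varepsilon_t=O(\Sigma_t^*/t)$.

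As shown in Appendix C, for almost every initialization (4) holds for the stream started at $t_0$, with some finite $\Theta$. Finally, $e^{-g(\tau_t-\tau_r)/4}\le(r+1)/(t+1)$, and $\Sigma_r^*$ is nondecreasing. So the right side of (4) is $O(\Sigma_t^*/t)$. ∎

**Proof of Theorem 5.** We use three published facts.

- For independent centered symmetric $d\times d$ matrices with $\|Z_r\|\le b_r$, we have $\Pr(\|\sum Z_r\|\ge u)\le2d\exp\big(-u^2/(8\sum b_r^2)\big)$ (Tropp, 2012).
- For martingale differences in a Euclidean space with $\|Z_r\|\le b_r$, we have $\Pr(\|\sum Z_r\|\ge u)\le2\exp\big(-u^2/(2\sum b_r^2)\big)$ (Pinelis, 1994).
- If $\lambda_i$ is simple and at distance at least $g$ from the other eigenvalues, then the $i$-th unit eigenvector of a symmetric $\hat C$, suitably signed, is within $2^{3/2}\|\hat C-C\|/g$ of $v_i$ (Yu et al., 2015).

**1. The iterates.** Set $\bar C_0=C$, and replace $C_t$ by $C$ for $t\ge T$. Then $E_t=\sum_{r<t}\eta(1-\eta)^{t-1-r}(C_r-C)$, and the squared weights sum to at most $\eta$. By the first fact and a union bound, with probability at least $1-2\delta$,
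$$\sup_t\varepsilon_t=O_\kappa(\sqrt{\eta\ell}),\qquad\|\hat C-C\|=O_\kappa(\sqrt{\ell/N}).$$
Condition on such a stream and apply Theorem 2. For $t\ge T_0$, the exponential term in (4) is at most $\sqrt\eta$. So, outside a further event of probability $\delta$, we have $\operatorname{err}(\hat V_t)\le\bar e$ on $[T_0,T]$, for a deterministic $\bar e=O_\kappa(\sqrt{\eta\ell})$. This is the first claim.

Let $V\in\mathcal N_k$ be nearest to $\hat V_{T_0}$. Distinct points of $\mathcal N_k$ are at least $2$ apart. For large $c'$, both $\bar e$ and the distance moved in one step are below $\frac14$. So $\|\hat V_t-V\|\le\bar e$ throughout $[T_0,T]$.

**2. Their average.** With $J$ from (6), for $T_0\le t<T$,
$$\frac{\hat V_{t+1}-\hat V_t}\eta=J(\hat V_t-V)+F(V;C_t-C)+Z_t+O_\kappa(\eta\ell),$$
where $Z_t=F(\hat V_t;C_t-C)-F(V;C_t-C)$.

Since $V$ is determined at time $T_0$, the variables $Z_t\mathbf 1\{\|\hat V_t-V\|\le\bar e\}$ are martingale differences under the unconditioned law. They have size $O_\kappa(\bar e)$. By the second fact, their average is $O_\kappa(\ell\sqrt{\eta/N})$ outside an event of probability $\delta$.

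Average the display over $t$, and write $\bar V$ for the averaged iterate. The left side telescopes to $O_\kappa(\bar e/(\eta N))$. Using $\sqrt{\eta/N}\le\eta+1/N$, we get
$$J(\bar V-V)+F(V;\hat C-C)=O_\kappa\Big(\ell\eta+\frac\ell{N\sqrt\eta}\Big).\tag{14}$$

**3. Comparison with offline PCA.** We have $F(V^{\rm pca};\hat C)=0$. By the third fact, $V^{\rm pca}-V=O_\kappa(\sqrt{\ell/N})$. Expanding around $(V,C)$ gives
$$J(V^{\rm pca}-V)+F(V;\hat C-C)=O_\kappa(\ell/N).\tag{15}$$
Extend $V$ to an eigenbasis of $C$. Equation (6) then reads
$$\langle v_l,(Jh)_j\rangle=\begin{cases}(\lambda_l-\lambda_j)\langle v_l,h_j\rangle,&l>j,\\-2\lambda_j\langle v_j,h_j\rangle,&l=j,\\-\lambda_j\big(\langle v_l,h_j\rangle+\langle v_j,h_l\rangle\big),&l<j.\end{cases}$$
Solving first for the coordinates with $l\ge j$, and then for the rest, shows that $\|J^{-1}\|\le2/g$. Subtracting (15) from (14) proves the second claim. ∎
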